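# Worker Memory Limits Feedback Rating: A Sharp Recency Threshold and the Optimal Speed of Weighted Averages

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feedback rating systems estimate a crowdsensing worker's reliability by a public weighted average of her ratings. Xie and Lui proved that this estimate converges, and found that favoring recent ratings speeds it up. They assume that the worker judges her skill from the public score alone. We determine how far these results extend when she consults her own memory. We allow any memory that weights newer ratings at least as much as older ones, with any finite, possibly time-varying, sensitivity relative to that of the score. Let $\eta\in(0,1)$ bound the requesters' bias toward the score. (1) With weights $j^\mu$, $\mu\ge0$, the score converges to the true reliability for all such workers if $\eta(1+\mu)<2$. If $\eta(1+\mu)>2$, this convergence has probability zero for some worker. (2) Below the threshold, we find the exact worst-case exponent of $1/\epsilon$ in the number of ratings needed for accuracy $\epsilon$. (3) Over all weight sequences fixed in advance, the best such exponent is $\max\{2,(2-\eta)/(2-2\eta)\}$, attained at $\mu=\eta/(2-\eta)$.

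**Index Terms**—Crowdsensing, worker reliability, feedback rating, lower bounds, switched systems

## 1 Introduction

A crowdsensing platform can estimate a worker's reliability by asking requesters to rate her data and publishing an aggregate score. Xie and Lui [1] modeled two feedback loops in such a system. Requesters lean toward the published score, which is *rating bias*. A worker who feels over rated picks tasks that are too hard and delivers worse data, and conversely, which is *cognitive bias*.

They proved that the score still converges to the true reliability for a large class of weighted averages. The class includes every rule that gives the $j$th rating weight $j^\mu$. In their linear model, order $\epsilon^{-2}$ ratings give accuracy $\epsilon$ once $\mu$ is large enough. At rating bias $\eta=0.8$, they report that $\mu=2$ clearly beats the plain average.

Their model first lets the worker's self-assessment depend on her whole rating history. For tractability, it then restricts the dependence to the public score [1, Assumption 1]. We call this the *score-only assumption*. It requires the worker to discount old ratings exactly as the operator does.

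**Example 1 (Private memory).** A worker of reliability $0.5$ receives the ratings $0.9,0.9,0.3,0.3$. The plain average is $0.6$, so she is over rated. If she remembers only the last two ratings, she feels under rated.

One might expect this mismatch to be harmless, since the worker always pushes her own impression toward the truth. The next example suggests why it is not.

**Example 2 (Overshoot).** The same worker receives $0.7,0.7$, takes harder tasks, and receives $0.3,0.3$. Her unweighted average is now correct, so she returns to suitable tasks. But the score with weights $j^2$ is about $0.37$. Requesters with bias $0.8$ now rate her work at about $0.8\times0.37+0.2\times0.5\approx0.4$. A deficit builds up, and her next correction throws the score upward.

We ask three questions. *(1) When do such swings die out? (2) How many ratings are then needed? (3) Can a better choice of weights remove the loss?* We answer them in the worst case over workers whose memory does not favor older ratings and whose sensitivity to one rating is at most a constant multiple of the score's. The constant is arbitrary, and our negative results use large values of it. Our contributions are:

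- **A sharp threshold.** The weights $j^\mu$ always reveal the true reliability if $\eta(1+\mu)<2$, and can fail almost surely if $\eta(1+\mu)>2$. The pair $(\eta,\mu)=(0.8,2)$ is on the failing side.
- **The exact speed.** Below the threshold, the worst-case convergence exponent is $\min\{1/2,\ (1-\eta)(1+\mu),\ 1-\eta(1+\mu)/2\}$.
- **A lower bound for all weights.** No weight sequence fixed in advance, however irregular, has a better exponent than $j^{\eta/(2-\eta)}$. In particular, none guarantees $O(\epsilon^{-2})$ ratings when $\eta>2/3$.
- **A time-invariant example.** The workers behind these bounds vary their sensitivity over time. For every $\eta\in(0,1)$ and all large $\mu$, convergence also fails for a worker with a fixed response to the mean of a fixed recent fraction of her ratings.

Section 2 gives the model and Section 3 the results. Section 4 evaluates them numerically. Section 5 reviews related work and Section 6 concludes. All proofs are in the appendices.

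## 2 System Model

### 2.1 The Baseline Model

We follow [1], with the rating scale normalized to $[0,1]$. A worker has reliability $\theta\in[0,1]$ and receives ratings $R_1,R_2,\ldots\in[0,1]$. Let $\mathcal H_n$ be the history of the first $n$ ratings. A *rule* is a deterministic sequence of weights $\alpha_j\ge0$ with $\alpha_1>0$. The public score is

$$\Theta_n=\frac1{A_n}\sum_{j\le n}\alpha_jR_j,\qquad A_n=\sum_{j\le n}\alpha_j .$$

We attach three quantities to a rule:

$$a_n=\frac{\alpha_n}{A_n},\qquad \bar a_n=\sup_{i\ge n}\max_{j\le i}\frac{\alpha_j}{A_i},\qquad \ell=\liminf_{n\to\infty}\frac{\ln A_n}{\ln n}\in[0,\infty].$$

Here $a_n$ is the step size, $\bar a_n$ is the largest share of one rating in any score from time $n$ on, and $\ell$ is the *growth index*.

The *power rule* has $\alpha_j=j^\mu$ with $\mu\ge0$. For this rule $1/a_n=\sum_{i=0}^{n-1}(1-i/n)^\mu$ is increasing. Hence $\bar a_n=a_n\le(1+\mu)/n$, and $\ell=1+\mu$.

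### 2.2 Workers' Memory Model

Let $\tilde\Theta_n$ be the quality of the data that the worker submits after seeing $\mathcal H_n$.

**Assumption W.** There is a constant $\Lambda\ge1$ such that, for all $n\ge1$,

$$\tilde\Theta_n-\theta=-\sum_{j\le n}c_{nj}(R_j-\theta),\qquad 0\le c_{n1}\le\cdots\le c_{nn}\le\Lambda\bar a_n .$$

The coefficients may depend on $\mathcal H_n$.

For example, the worker may form an impression $Y_n=\sum_jw_{nj}R_j$, using probability weights that are nondecreasing in $j$ and at most a constant times $\bar a_n$. She then delivers quality $F_n(Y_n)$, where the $F_n$ are nonincreasing, uniformly Lipschitz, and satisfy $F_n(\theta)=\theta$. The workers of [1] are the case $Y_n=\Theta_n$ with a fixed $F$. They satisfy Assumption W whenever the $\alpha_j$ are nondecreasing.

### 2.3 Requesters' Rating Model

Fix $\eta\in(0,1)$.

**Assumption R.** For all $n\ge1$,

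$$\mathbb E[R_{n+1}\mid\mathcal H_n]=\eta_n\Theta_n+(1-\eta_n)\tilde\Theta_n,$$

where $\eta_n\in[0,\eta]$ may depend on $\mathcal H_n$.

The case $\eta_n=\eta$ is the linear bias of [1, Eq. (21)]. The assumption also covers every bias function $q(\Theta,\tilde\Theta)$ with $q(x,x)=x$ and $0\le\partial q/\partial\Theta\le\eta$.

### 2.4 Technical Questions

For a given rule, an *instance* specifies $\theta$, the worker and the law of the ratings. It is *admissible* if Assumptions W and R hold. Its minimum number of ratings is

$$n(\epsilon,\delta)=\inf\{n:\ \mathbb P[|\Theta_i-\theta|>\epsilon]\le\delta\ \text{ for every } i\ge n\}.$$

**Definition 1.** A rule *guarantees exponent* $\rho>0$ if, in every admissible instance, $\Theta_n\to\theta$ almost surely and $n(\epsilon,1/4)=O(\epsilon^{-1/\rho})$ as $\epsilon\to0$. The implied constant may depend on the instance. Let $\rho^*(\alpha,\eta)$ be the supremum of the guaranteed exponents, or $0$ if there are none.

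The two requirements correspond to Theorems 1 and 2 of [1]. We want to compute $\rho^*$ for power rules and to maximize it over all rules. Both answers involve the function

$$\Phi(\ell)=\min\Big\{\frac12,\ (1-\eta)\ell,\ 1-\frac{\eta\ell}2\Big\}.$$

## 3 Theoretical Analysis

### 3.1 Implications of Worker Memory

Define the worker's *surplus* $T_n=\sum_{j\le n}(R_j-\theta)$, with $T_0=0$.

**Lemma 1.** *Under Assumption W,*

$$-\Lambda\bar a_n\Big(T_n-\min_{0\le j\le n}T_j\Big)\le\tilde\Theta_n-\theta\le\Lambda\bar a_n\Big(\max_{0\le j\le n}T_j-T_n\Big).$$

Thus the worker can drive the surplus back and forth between its past extremes, but her push vanishes when she reaches one. New extremes come from noise and rating bias. The analysis measures how fast the two extremes can move apart.

### 3.2 Revealing Reliability Under Power Rules

**Theorem 1.** *Let $\alpha_j=j^\mu$ with $\mu\ge0$. There is a constant $C=C(\eta,\mu)$ such that, in every admissible instance and for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

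$$|\Theta_n-\theta|\le C\Lambda\,n^{-\Phi(1+\mu)}\ln^{3/2}(3n/\delta)\qquad\text{for all }n\ge1 .$$

*In particular, if $\eta(1+\mu)<2$, the rule guarantees every exponent $\rho\in(0,\Phi(1+\mu))$.*

Theorem 1 removes the score-only assumption below the threshold, and it allows nonlinear workers and requesters. The worker's sensitivity $\Lambda$ enters only as a factor, not in the exponent.

### 3.3 The Best Speed of Any Weighted Average

**Theorem 2.** *Every rule with growth index $\ell$ satisfies $\rho^*(\alpha,\eta)\le\max\{0,\Phi(\ell)\}$.*

The three terms of $\Phi$ are three obstacles. The first is noise. The second says that a rule that forgets slowly retains early errors. The third is the new one: a rule that forgets quickly amplifies the swings of Example 2.

The last two terms are equal at $\ell=2/(2-\eta)$, so Theorems 1 and 2 give the following.

**Corollary 1.** *The power rule has $\rho^*=\max\{0,\Phi(1+\mu)\}$. Over all rules,*

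$$\max_\alpha\rho^*(\alpha,\eta)=\min\Big\{\frac12,\ \frac{2-2\eta}{2-\eta}\Big\},$$

*and the power rule with $\mu=\eta/(2-\eta)$ attains the maximum.*

### 3.4 Failure of Convergence

**Theorem 3.** *Suppose that $a_n\to0$ and $\eta\ell>2$. Then some admissible instance has $\mathbb P[\Theta_n\to\theta]=0$.*

Theorem 3 covers the power rules with $\eta(1+\mu)>2$. For every $\eta\in(0,1)$, it also covers the step sizes $a_n=n^{-s}$ with $1/2<s<1$. All these rules satisfy the conditions $\sum a_n=\infty$ and $\sum a_n^2<\infty$ of [1, Theorem 1]. That theorem therefore does not extend to Assumption W.

**Corollary 2.** *The power rule gives $\Theta_n\to\theta$ almost surely for all $\eta\in(0,1)$ and all admissible instances if and only if $\mu\le1$.*

The instances behind Theorems 2 and 3 use the linear reliability, task selection and rating bias functions of [1], with small independent noise. The self-assessment is smooth and nondecreasing in each rating. The worker reviews her recent ratings on a deterministic timetable, which is chosen to suit the weights. For strong recency, no timetable is needed.

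**Theorem 4.** *For every $\eta\in(0,1)$ there are $\mu_0>0$ and a smooth nonincreasing $F:[0,1]\to[0,1]$ with $F(1/2)=1/2$ such that the following holds. For each power rule with $\mu\ge\mu_0$, there is an admissible instance with $\theta=1/2$, $\eta_n=\eta$ and*

$$\tilde\Theta_n=F\big(\text{mean of the }R_j\text{ with }e^{-2\pi/\mu}n<j\le n\big)$$

*in which $\mathbb P[\Theta_n\to\theta]=0$.*

## 4 Numerical Illustration

Table 1 evaluates Corollary 1. Each number is $1/\rho^*$, the worst-case exponent of $1/\epsilon$ in the minimum number of ratings. "Fails" refers to Theorem 3.

**TABLE 1. Worst-Case Exponents**

| $\eta$ | $\mu=0$ | $\mu=1/2$ | $\mu=1$ | $\mu=2$ | Best rule |
|---|---|---|---|---|---|
| 0.2 | 2 | 2 | 2 | 2 | 2 |
| 0.5 | 2 | 2 | 2 | 4 | 2 |
| 0.8 | 5 | 10/3 | 5 | fails | 3 |
| 0.9 | 10 | 20/3 | 10 | fails | 11/2 |

**Lessons Learned.** Against the workers of Assumption W, recency helps only in moderation. Square-root weights have the optimal exponent $2$ for every $\eta\le2/3$. At $\eta=0.8$, the choice $\mu=2/3$ is optimal, and linear weights have the same exponent as the plain average.

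## 5 Related Work

The closest work is Xie and Lui [1], from which we take the model and both performance criteria. Xie *et al.* [2] prove related convergence results for product ratings under herding, and also find benefits in recency. Knyazev and Oosterhuis [3] show that the sample mean can be inconsistent when the herding strength tends to one. In our examples the strength is a constant below one, and failure comes from its interaction with the worker. The first two terms of $\Phi$ are classical in stochastic approximation and go back to Chung [4].

Random walks with memory are a second related line. Cressoni *et al.* [5] found log-periodic oscillations in walks that react negatively to their distant past. Laulin [6] studies power-weighted memory, and Hu and Xue [7] study memory of a fixed recent fraction. Theorem 4 shares with this literature the idea of explaining oscillation by a complex growth exponent. Those works treat one specified memory. We couple two memories, take the worst case over one, and optimize the other.

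The proof of Theorem 1 reduces the problem to a planar positive switched system. Gurvits, Shorten and Mason [8] characterized the stability of such systems. We give explicit norms for ours, so their theorem is not needed. The principle that noise prevents convergence to an unstable point is familiar from Pemantle [9]. We use a direct sign-flipping argument suited to our history-dependent process.

## 6 Conclusion

Once the worker has her own memory in the sense of Assumption W, power rules have a sharp convergence threshold at $\eta(1+\mu)=2$. For $\eta>2/3$, every fixed weighted average is polynomially slower in the worst case than the usual $\epsilon^{-2}$.

Three questions remain open. On the line $\eta(1+\mu)=2$ we show that no positive exponent is guaranteed, but we do not decide convergence. Our lower bounds use large $\Lambda$, and we do not find the best exponent for a prescribed $\Lambda$. Finally, the lower bounds cover the weighted averages of [1], not data-dependent or nonlinear aggregation.

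## Appendix A: Proofs of Lemma 1 and Theorem 1

Write $r_n=R_n-\theta$ and $X_n=\Theta_n-\theta$. For any numbers $w_1,\dots,w_n$, with $w_0=0$,

$$\sum_{j=1}^n w_jr_j=\sum_{j=1}^n(w_j-w_{j-1})(T_n-T_{j-1}).\tag{1}$$

Take $w_j=c_{nj}$. The differences are nonnegative and sum to $c_{nn}\le\Lambda\bar a_n$, which proves Lemma 1. ∎

We now prove Theorem 1. Constants depend only on $\eta$ and $\mu$. Put $k=\eta(1+\mu)$ and $p=\max\{k-\mu,\ k/2\}$.

**Step 1: Removing the noise.** Let $t_n=\sum_{j\le n}\mathbb E[r_j\mid\mathcal H_{j-1}]$ and $M_n=\max_{j\le n}|T_j-t_j|$. Let $U_n$ and $L_n$ be the maximum and minimum of $t_0,\dots,t_n$. With $\alpha_0=0$, define

$$z_n=\sum_{j=1}^n\frac{\alpha_j-\alpha_{j-1}}{\alpha_n}\,t_{j-1}\in[L_n,U_n].$$

Then $z_{n+1}=z_n+b_n(t_n-z_n)$, where $b_n=1-\alpha_n/\alpha_{n+1}\in[0,1)$. Identity (1) gives

$$|X_n-a_n(t_n-z_n)|\le2a_nM_n.\tag{2}$$

Set $P_n=U_n-z_n\ge0$ and $Q_n=z_n-L_n\ge0$. Choose $\phi_n\in[0,1]$ with $t_n=\phi_nU_n+(1-\phi_n)L_n$. Then

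$$t_n-z_n=\phi_nP_n-(1-\phi_n)Q_n .$$

**Step 2: A planar comparison system.** Let $d_n=4\Lambda a_nM_n$. Assumption R, Lemma 1 and (2) give

$$t_{n+1}\le t_n+\Lambda a_n(U_n-t_n)+\eta a_n\phi_nP_n+d_n .$$

For $n\ge n_0:=\lceil(1+\mu)\Lambda\rceil$ we have $\Lambda a_n\le1$. This bound and its mirror image then yield

$$U_{n+1}-U_n\le\eta a_n\phi_nP_n+d_n,\qquad L_n-L_{n+1}\le\eta a_n(1-\phi_n)Q_n+d_n .$$

Combining these with the update of $z_n$, we get, componentwise,

$$\binom{P_{n+1}}{Q_{n+1}}\le G_n\binom{P_n}{Q_n}+d_n\binom11,\tag{3}$$

where

$$G_n=\phi_n\begin{pmatrix}1+\eta a_n-b_n&0\\ b_n&1\end{pmatrix}+(1-\phi_n)\begin{pmatrix}1&b_n\\0&1+\eta a_n-b_n\end{pmatrix}.$$

The entries of $G_n$ are nonnegative, so (3) can be iterated. Since $\eta a_n=k/n+O(n^{-2})$ and $b_n=\mu/n+O(n^{-2})$,

$$G_n=I+\frac{\phi_nB_1+(1-\phi_n)B_2}{n}+O(n^{-2}),\qquad B_1=\begin{pmatrix}k-\mu&0\\ \mu&0\end{pmatrix},\quad B_2=\begin{pmatrix}0&\mu\\0&k-\mu\end{pmatrix}.$$

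**Step 3: A common norm.** We find a norm in which $\|I+sB_i\|\le1+ps+O(s^2)$ for $i=1,2$ and $0\le s\le1$.

If $k\ge2\mu$, then $p=k-\mu\ge\mu$, and the maximum norm works.

If $k<2\mu$, then $p=k/2$. For $y=(P,Q)$ put

$$\|y\|^2=\mu(P^2+Q^2)+2(\mu-k)PQ .$$

This form is positive definite because $|\mu-k|<\mu$. In the associated inner product, for $i=1,2$,

$$\langle y,B_iy\rangle=k(2\mu-k)PQ=\frac k2\Big(\|y\|^2-\mu(P-Q)^2\Big)\le p\|y\|^2,$$

which gives the required bound.

In both cases $\|G_n\|\le1+p/n+O(n^{-2})$. Hence $\|G_{n-1}\cdots G_j\|\le C(n/j)^p$, whatever the values of the $\phi_i$.

**Step 4: Conclusion.** The increments of $t_n$ are at most $1$ in absolute value, so $P_{n_0}+Q_{n_0}\le n_0$. Iterating (3) gives, for $n\ge n_0$,

$$P_n+Q_n\le C\Lambda\Big(n^p+\sum_{j\le n}(n/j)^p\,\frac{M_j}{j}\Big).$$

By the Azuma–Hoeffding inequality, $\mathbb P[|T_j-t_j|>\sqrt{j\ln(3j/\delta)}]\le2(\delta/(3j))^2$. So with probability at least $1-\delta$, we have $M_j\le\sqrt{j\ln(3j/\delta)}$ for all $j$.

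Put $p'=\max\{p,1/2\}$. Then $\sum_{j\le n}(n/j)^pj^{-1/2}\le n^{p'}\ln(3n)$. By (2),

$$|X_n|\le a_n(P_n+Q_n+2M_n)\le C\Lambda n^{p'-1}\ln^{3/2}(3n/\delta).$$

Finally, $1-p'=\Phi(1+\mu)$. For $n<n_0$ the bound is trivial once $C\ge1+\mu$. ∎

## Appendix B: A Timetable That Amplifies Errors

This appendix is deterministic. Assume that $A_n\to\infty$ and $a_n\to0$.

**Cells.** Fix $\tau\in(0,1)$ and a large integer $J$, and put $\kappa=\sqrt{\tau/J}$. Choose $m_0\ge1$ such that $\ln(A_{n+1}/A_n)\le\kappa^3$ for $n\ge m_0$. Let $m_{i+1}$ be the least $m$ with $A_m\ge e^{\kappa^2}A_{m_i}$. *Cell* $i$ consists of the times $m_i\le n<m_{i+1}$, and its length is $N_i=m_{i+1}-m_i$. We have

$$\kappa^2\le\ln\frac{A_{m_{i+1}}}{A_{m_i}}\le\kappa^2(1+\kappa),\qquad \omega_i:=1-\frac{A_{m_i}}{A_{m_{i+1}}}=\kappa^2(1+O(\kappa)).$$

We take $\kappa$ small enough that $\kappa^2/2\le\omega_i\le2\kappa^2$.

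**Reviews.** A *timetable* marks some cells as *reviews*. The *anchor* of a review is the starting time of the previous review, or $0$ for the first one. For a real sequence $r$ with partial sums $T_n$, define

$$v_n=\frac{T_n-T_b}{m_{i+1}-n+\kappa N_i}\quad\text{if $n$ lies in a review cell $i$ with anchor $b$},\tag{4}$$

and $v_n=0$ otherwise. Within a review,

$$v_{n+1}=v_n+\frac{r_{n+1}+v_n}{m_{i+1}-n-1+\kappa N_i}.\tag{5}$$

At the last step, the left side of (5) is read as $(T_{m_{i+1}}-T_b)/(\kappa N_i)$. Each denominator in (5) is at least $\kappa N_i$, so their reciprocals sum to at most $1/\kappa$ over the cell.

**The linear system.** Let $x_n=A_n^{-1}\sum_{j\le n}\alpha_jr_j$ and $x_0=0$. Consider

$$r_{n+1}=\eta x_n-v_n+e_{n+1},\qquad n\ge0.\tag{6}$$

The *impulse response* $x^{(j)}$ is the sequence $x$ obtained when $e_j=1$ and all other inputs vanish.

**Lemma 2.** *Let $0<\sigma<\eta/2$. There are $\tau$ and $J$, depending only on $\eta$ and $\sigma$, a timetable, and an impulse response $x$ such that $\sum_{j\le n}|x_j|\ge A_n^\sigma$ for infinitely many $n$.*

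*Proof.* Fix an offset $i_0\in\{0,\dots,J-1\}$, to be chosen later, and apply the impulse at time $m_{i_0}$. Group the cells from $i_0$ on into *rounds* of $J$ cells. Only the first cell of a round may be a review, and we decide this round by round.

At the start $m=m_i$ of a round, let $b$ be the start of the latest earlier review, or $0$ if there is none. Put $D=|T_m-T_b|$. Initially $D=1$. Let $D'$ be the corresponding value at the start of the next round, and set

$$H_i=\frac{N_{i+1}+\cdots+N_{i+J-1}}{N_i},\qquad\beta=\tfrac12\eta e^{-2\tau}\kappa^2 .$$

We claim that one of the two decisions gives

$$(1-O(\kappa))\,(1+\beta H_i)\,D\ \le\ D'\ \le\ D+\sum_{n\in\text{round}}|x_n|,\tag{7}$$

with an absolute implied constant.

Outside reviews, $x_{n+1}=(1-(1-\eta)a_{n+1})x_n$, and this factor is at least $A_n/A_{n+1}$. So over any review-free part of a round, $x_n$ keeps its sign and retains at least a fraction $e^{-2\tau}$ of its size.

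By symmetry, assume $T_m-T_b=D$. Put $y=x_m$ and $w=D/N_i$.

*Case 1: $y\ge\kappa^2w/2$.* Hold no review. The surplus rises by $\eta\sum_{n\in\text{round}} x_n\ge\eta e^{-2\tau}yN_iH_i\ge\beta H_iD$. This proves (7).

*Case 2: $y<\kappa^2w/2$.* Make cell $i$ a review, so that the next anchor is $m$. Let $Y=\max_{m\le n\le m_{i+1}}|x_n|$. By (5), $|v_n-w/(1+\kappa)|\le Y/\kappa$ throughout the cell. Thus every $r_{n+1}$ generated in the cell equals $-w/(1+\kappa)+O(Y/\kappa)$.

For $m\le n\le m_{i+1}$, the value $x_n$ is an average of $y$ and these terms. The latter have total weight $s_n=1-A_m/A_n\le2\kappa^2$. Hence $Y\le|y|+2\kappa^2w+O(\kappa Y)$, and so $Y=O(|y|+\kappa^2w)$ for small $\kappa$. It follows that

$$x_n=(1-s_n)y-s_nw+O\big(\kappa(|y|+\kappa^2w)\big).\tag{8}$$

For small $\kappa$, (8) gives $x_n\le\kappa^2w$ throughout the cell, whether $y$ is positive or not. Also $|y|+\kappa^2w\le3(\kappa^2w-y)$, so at the end of the cell

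$$x_{m_{i+1}}=-(1+O(\kappa))(\kappa^2w-y)\le-(1-O(\kappa))\,\kappa^2w/2 .\tag{9}$$

Summing (5) over the cell gives

$$T_m-T_{m_{i+1}}=\frac D{1+\kappa}-\sum_{n\in\text{cell}}\pi_nx_n\qquad\text{with }\pi_n\in[0,1].$$

This quantity lies between $(1-2\kappa)D$ and $D+\sum_{n\in\text{cell}}|x_n|$. In the remaining $N_iH_i$ steps of the round, the surplus falls further, by $\eta|x_n|$ per step. By (9), this further fall is at least $(1-O(\kappa))\beta H_iD$. This proves (7).

*Choosing the offset.* The cell lengths may be very irregular, so we average over offsets. For $1\le l<J$, telescoping and $N_i\ge1$ give

$$\sum_{i<KJ}\ln\frac{N_{i+l}}{N_i}\ge-\sum_{i<J}\ln N_i .$$

The function $(u_l)\mapsto\ln(1+\beta\sum_le^{u_l})$ is convex and increasing. Jensen's inequality therefore yields, as $K\to\infty$,

$$\frac1{KJ}\sum_{i<KJ}\ln(1+\beta H_i)\ge\ln(1+\beta(J-1))-o(1).$$

Hence there is one offset $i_0$ such that, for infinitely many $K$, the average over $i=i_0,i_0+J,\dots,i_0+(K-1)J$ satisfies the same bound. The $H_i$ do not depend on the timetable, so we may use this offset.

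After $K$ rounds, at time $n=m_{i_0+KJ}$, we have $\ln A_n\le\ln A_{m_{i_0}}+K\tau(1+\kappa)$. By (7), along these $K$,

$$\frac{\ln D}{K\tau(1+\kappa)}\ge\frac{\ln\big(1+\frac\eta2e^{-2\tau}(\tau-\kappa^2)\big)-O(\kappa)}{\tau(1+\kappa)}-o(1).$$

The fraction on the right tends to $\eta/2$ as first $J\to\infty$ and then $\tau\to0$. Choose $\tau$ and $J$ so that it exceeds $\sigma$. The upper bound in (7) gives $D\le1+\sum_{j\le n}|x_j|$, which finishes the proof. ∎

We also need to excite this solution arbitrarily late.

**Lemma 3.** *For every $N$, the sequence $x$ of Lemma 2 agrees, from some index on, with a finite linear combination of responses $x^{(j)}$ with $j>N$.*

*Proof.* Choose $j_0>N$ with $\alpha_{j_0}>0$. Set $r'_j=0$ for $j<j_0$, $r'_{j_0}=x_{j_0}/a_{j_0}$, and $r'_j=r_j$ for $j>j_0$. Then $x'_n=x_n$ for $n\ge j_0$. Only finitely many reviews have an anchor below $j_0$, so $v'_n=v_n$ for all large $n$. Thus $r'$ solves (6) with a finitely supported input that vanishes before $j_0$. ∎

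## Appendix C: Proofs of Theorems 2 and 3

### C.1 The Instances

Let $c=(1-\eta)/8$. Fix a smooth, odd, nondecreasing $\psi$ with $\psi(v)=v$ for $|v|\le c$ and $|\psi(v)|\le\min\{|v|,2c\}$ everywhere. Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $\{-\varsigma,\varsigma\}$, where $0<\varsigma\le2c$. Set $\theta=1/2$, $X_0=0$, and

$$\tilde\Theta_n=\frac12-\frac{\psi(v_n)}{1-\eta},\qquad r_{n+1}=\eta X_n-\psi(v_n)+\xi_{n+1}.\tag{10}$$

By induction $|r_n|\le\eta/2+4c=1/2$, so the ratings lie in $[0,1]$. Assumption R holds with $\eta_n=\eta$. In the notation of [1], this is given by Eqs. (4), (15) and (21) there, with $M=s_{\max}=\gamma=1$, $s=v=1/2$, and self-assessment $\tilde g(\mathcal H_n)=1/2+2\psi(v_n)/(1-\eta)$.

The *passive instance* has $v_n=0$ and $\varsigma=2c$. It is admissible for every rule.

The *review instance* computes $v_n$ from the actual ratings by (4), using the timetable of Lemma 2, and has $\varsigma=\kappa c/8$. In a review,

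$$c_{nj}=\frac{\psi(v_n)}{v_n}\cdot\frac{\mathbb 1\{j>b\}}{(1-\eta)(m_{i+1}-n+\kappa N_i)},$$

where the first factor is $1$ if $v_n=0$. These coefficients are nonnegative and nondecreasing in $j$. Moreover $N_i\bar a_n\ge\omega_i\ge\kappa^2/2$. So Assumption W holds with $\Lambda=2/((1-\eta)\kappa^3)$.

Let $E_N$ be the event that $|v_n|\le c$ for all $n\ge N$.

**Lemma 4.** *In the review instance, $\{X_n\to0\}\subseteq\bigcup_NE_N$.*

*Proof.* Suppose $X_n\to0$, and consider a review so late that $|X_n|\le\varsigma$ throughout it. Suppose that $|v_n|>c$ somewhere in this cell, first at time $n_1$. By symmetry, let $v_{n_1}>c$. The numerator in (5) is

$$(\eta X_n+\xi_{n+1})+(v_n-\psi(v_n)).$$

The first bracket moves $v_n$ by at most $2\varsigma/\kappa=c/4$ in total over the cell. The second vanishes before $n_1$ and is nonnegative whenever $v_n\ge0$. Working backward from $n_1$, and forward by induction, we get $v_n\ge3c/4$ on the whole cell.

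Every $r_{n+1}$ generated in the cell is then at most $-c/2$. Hence $X_{m_{i+1}}\le|X_{m_i}|-c\kappa^2/4$. Since $X_n\to0$, this happens for only finitely many cells. ∎

Let $X^N$ follow (10) for $n<N$, and the same recursion with $\psi(v)$ replaced by $v$ for $n\ge N$. Then $X=X^N$ on $E_N$. By linearity,

$$X^N_n=Z_n+\sum_{N<j\le n}\xi_j\,x^{(j)}_n,\tag{11}$$

where $Z_n$ depends only on $\xi_1,\dots,\xi_N$.

We use three elementary facts.

**(F1)** If $Y$ is independent of $\xi_j$ and $x$ is a constant, then $\mathbb P[|Y+x\xi_j|\ge\varsigma|x|]\ge1/2$. Indeed, one of the two signs always works.

**(F2)** Suppose that $n(\epsilon,1/4)=O(\epsilon^{-1/\rho})$, and that numbers $\epsilon_n\ge0$ satisfy $\mathbb P[|X_n|\ge\epsilon_n]>1/4$ for all large $n$. Then $\epsilon_n=O(n^{-\rho})$. Indeed, $n<n(\epsilon_n/2,1/4)$ whenever $\epsilon_n>0$.

**(F3)** Suppose that, for infinitely many $j$, an event $E$ determined by the noise is disjoint from its image under flipping $\xi_j$. Then $\mathbb P[E]=0$. To see this, approximate $E$ within probability $\epsilon$ by an event depending on finitely many coordinates. For large $j$, the symmetric difference of $E$ and its image then has probability at most $2\epsilon$. When they are disjoint, this probability equals $2\mathbb P[E]$.

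### C.2 Proof of Theorem 2

Suppose the rule guarantees $\rho>0$. We show that $\rho\le\Phi(\ell)$.

In the passive instance, $X_n=\sum_{j\le n}g_{nj}\xi_j$, where

$$g_{nj}=a_j\prod_{l=j+1}^n\big(1-(1-\eta)a_l\big)\ge a_j\Big(\frac{A_j}{A_n}\Big)^{1-\eta}\ge\frac{\alpha_j}{A_n}.$$

Here we used $1-(1-\eta)a\ge(1-a)^{1-\eta}$. Thus $\mathbb E X_n^2\ge\varsigma^2/n$. Since $\mathbb EX_n^4\le3(\mathbb EX_n^2)^2$, the Paley–Zygmund inequality gives

$$\mathbb P\big[X_n^2\ge\varsigma^2/(8n)\big]\ge49/192>1/4 .$$

By (F2), $\rho\le1/2$.

Next apply (F1) and (F2) with $j=1$ and with $j=n$. They give $A_n^{-(1-\eta)}=O(n^{-\rho})$ and $a_n=O(n^{-\rho})$. Hence $\rho\le(1-\eta)\ell$. Also $A_n\to\infty$ and $a_n\to0$, so Appendix B applies.

Fix $\sigma\in(0,\eta/2)$ and take the review instance. By hypothesis $X_n\to0$ almost surely, so Lemma 4 gives an $N$ with $\mathbb P[E_N]>3/4$. By (11) and (F1),

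$$\mathbb P\big[|X_n|\ge\varsigma|x_n^{(j)}|\big]>1/4\qquad\text{for all }n\ge j>N .$$

By (F2), $x^{(j)}_n=O(n^{-\rho})$ for each $j>N$. Lemma 3 then gives $x_n=O(n^{-\rho})$. By Lemma 2, $A_n^\sigma=O(n^{1-\rho})$ along a subsequence, so $\sigma\ell\le1-\rho$. Letting $\sigma\uparrow\eta/2$ gives $\rho\le1-\eta\ell/2$. ∎

### C.3 Proof of Theorem 3

Since $\ell>0$, we have $A_n\to\infty$. Choose $\sigma<\eta/2$ with $\sigma\ell>1$, and take the review instance. Then $A_n^\sigma/n\to\infty$, so Lemma 2 shows that $x_n\not\to0$. By Lemma 3, $x_n^{(j)}\not\to0$ for infinitely many $j$.

Fix $N$. For any such $j>N$, flipping $\xi_j$ changes $X^N$ by $\pm2\varsigma x^{(j)}$. So (F3) gives $\mathbb P[X_n^N\to0]=0$. By Lemma 4, $\{X_n\to0\}$ is contained in the countable union of these null events. ∎

## Appendix D: Proof of Theorem 4

Put $u=e^{-2\pi/\mu}$. Use (10) with $\varsigma=2c$, $v_0=0$ and

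$$v_n=\lambda\,\frac{T_n-T_{\lfloor un\rfloor}}{n-\lfloor un\rfloor},$$

where $\lambda>0$ will depend only on $\eta$. This is the stated worker, with $F(y)=1/2-\psi(\lambda(y-1/2))/(1-\eta)$. Assumption W holds because the window contains at least $(1-u)n$ ratings and $a_n\ge1/n$.

**Step 1: A growing mode.** Define

$$\chi(\zeta)=1-\frac{\eta(1+\mu)}{\mu+\zeta}+\lambda\,\frac{1-u^\zeta}{(1-u)\zeta}.$$

As $\mu\to\infty$, locally uniformly on $\operatorname{Re}z>0$,

$$\chi(\mu z)\to1-\frac\eta{1+z}+\lambda\,\frac{1-e^{-2\pi z}}{2\pi z}.$$

With $s=1/\lambda$, the limit vanishes where

$$1-e^{-2\pi z}+2\pi sz\Big(1-\frac\eta{1+z}\Big)=0 .$$

At $s=0$ this equation has the simple root $z=\mathrm i$. The implicit function theorem gives a root $z(s)$ with $z'(0)=-\mathrm i\,(1-\eta/(1+\mathrm i))$, whose real part is $\eta/2>0$.

Fix $\lambda$ so large that $\operatorname{Re}z(1/\lambda)>0$. By Hurwitz's theorem, for all large $\mu$ the function $\chi$ has a zero $\zeta$ with $\operatorname{Re}\zeta>1$. Fix such $\mu$ and $\zeta$. Constants below may depend on them and on $\eta$.

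**Step 2: Convergence forces the linear regime.** Summation by parts gives

$$T_n=\frac{X_n}{a_n}+\sum_{j<n}A_j\Big(\frac1{\alpha_j}-\frac1{\alpha_{j+1}}\Big)X_j .$$

The coefficients are nonnegative and sum to $n$. So $X_n\to0$ implies $T_n=o(n)$, and hence $v_n\to0$. It therefore suffices to show that $\mathbb P[E_N]=0$ for each $N$, with $E_N$ defined as in Appendix C.

**Step 3: The linear regime has probability zero.** Suppose that two noise sequences in $E_N$ differ only at a coordinate $j>N$. Let $d_n$ be the difference of the resulting ratings. Then $d_n=0$ for $n<j$, $|d_j|=2\varsigma$, and $|d_n|\le1$ for all $n$. For $n\ge j$,

$$d_{n+1}=\sum_{l\le n}\Gamma_{nl}d_l,\qquad\Gamma_{nl}=\frac{\eta\,l^\mu}{A_n}-\frac{\lambda\,\mathbb 1\{l>un\}}{n-\lfloor un\rfloor}=O(1/n).$$

Comparing sums with integrals gives

$$\sum_{n\ge l}\Gamma_{nl}(n+1)^{-\zeta}=l^{-\zeta}\big(1-\chi(\zeta)+O(1/l)\big)=l^{-\zeta}\big(1+O(1/l)\big).$$

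Multiply the recursion by $(n+1)^{-\zeta}$ and sum over $n\ge j$. All sums converge absolutely because $\operatorname{Re}\zeta>1$. The terms $\sum_ld_ll^{-\zeta}$ cancel, leaving

$$2\varsigma\le C\sum_{l\ge j}\frac{|d_l|}{l}\Big(\frac jl\Big)^{\operatorname{Re}\zeta}.\tag{12}$$

Let $B$ be a positive integer. The bound $\Gamma_{nl}=O(1/n)$ gives

$$\sum_{l\le Bj}|d_l|\le\prod_{n=j}^{Bj-1}(1+C/n)\le(eB)^C .$$

The terms with $l>Bj$ contribute at most $\sum_{l>Bj}j/l^2\le1/B$ to the sum in (12). Hence

$$2\varsigma\le C\big((eB)^C/j+1/B\big).$$

For a sufficiently large fixed $B$, this is false for all large $j$. So $E_N$ is disjoint from its image under flipping $\xi_j$ for all large $j$, and (F3) gives $\mathbb P[E_N]=0$. ∎

## References

[1] H. Xie and J. C. S. Lui, "Quantifying worker reliability for crowdsensing applications: Robust feedback rating and convergence," *IEEE Trans. Mobile Comput.*, vol. 22, no. 1, 2023, doi: 10.1109/TMC.2021.3072477.

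[2] H. Xie, M. Zhong, D. Lian, Z. Wang, and E. Chen, "Analytical and empirical study of herding effects in recommendation systems," 2024, *arXiv:2408.10895*.

[3] N. Knyazev and H. Oosterhuis, "The bandwagon effect: Not just another bias," in *Proc. ACM SIGIR Int. Conf. Theory Inf. Retrieval*, 2022.

[4] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, vol. 25, no. 3, pp. 463–483, 1954.

[5] J. C. Cressoni, M. A. A. da Silva, and G. M. Viswanathan, "Amnestically induced persistence in random walks," *Phys. Rev. Lett.*, vol. 98, 2007, Art. no. 070603.

[6] L. Laulin, "Introducing smooth amnesia to the memory of the elephant random walk," *Electron. Commun. Probab.*, vol. 27, 2022.

[7] Z. Hu and S. Xue, "The elephant random walk with proportionally growing recent memory," 2026, *arXiv:2611.17664*.

[8] L. Gurvits, R. Shorten, and O. Mason, "On the stability of switched positive linear systems," *IEEE Trans. Autom. Control*, vol. 52, no. 6, pp. 1099–1103, 2007.

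[9] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, no. 2, pp. 698–712, 1990.
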